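# EXACT DERANDOMIZATION OF HYPERPLANE ROUNDING

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known derandomizations of hyperplane rounding find a hyperplane that is almost as good as a random one. We show that, for rational vectors and rational weights of either sign, a hyperplane whose value is *at least* the expected value can be found in deterministic polynomial time. This holds for hyperplanes through the origin and for every weighted sum of events that each involve $O(\log n)$ of the $n$ vectors. For general events on $k$ vectors the time is $2^{O(k)}$ times a polynomial, and this dependence on $k$ is optimal under the exponential time hypothesis. For rounding with nonzero thresholds we obtain an exponentially small error.

As a consequence, one can compute in polynomial time a distribution on at most $n(n-1)$ hyperplanes that separates each pair of vectors with exactly the same probability as a random hyperplane does. One can also compute an isometric embedding of $n$ rational points of Euclidean space into $\ell_1^{n(n-1)}$, with coordinates given as rational affine combinations of the distances.

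**Key words.** derandomization, semidefinite programming, hyperplane rounding, isometric embedding

**AMS subject classifications.** 68Q25, 68W25

## 1. Introduction

Goemans and Williamson [7] approximate Max-Cut by solving a semidefinite program, which assigns a vector $v_i$ to each vertex, and then splitting these vectors with a random hyperplane through the origin. If $\alpha_{ij}$ is the angle between $v_i$ and $v_j$, the expected weight of the cut is $\sum w_{ij}\alpha_{ij}/\pi$. Related procedures are used for Max $k$-Cut [6], graph coloring [10], and Max $k$-CSP [17].

Mahajan and Ramesh [16] found a flaw in the first attempt to derandomize this step, and gave a correct derandomization by conditional probabilities. Other schemes are due to Sivakumar [20], to Engebretsen, Indyk, and O'Donnell [5], and to Bhargava and Kosaraju [2]. Karnin, Rabani, and Shpilka [11] construct a small set of hyperplanes that does not depend on the input. All these schemes may fall short of the expectation. To our knowledge, none is known to make the shortfall smaller than an inverse polynomial fraction of the total weight in polynomial time.

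Some hyperplane is at least as good as the average. *Can one be found in polynomial time?* Repeating the random experiment does not settle this. For a single edge whose vectors make an exponentially small angle, a random hyperplane reaches the average with exponentially small probability. Even testing whether a given hyperplane reaches the average requires the sign of a sum of many arccosines, and we know no polynomial time algorithm for that.

The shortfall has little effect on the approximation ratio for Max-Cut. It does matter when the weights have mixed signs, since the expectation can then be exponentially smaller than the weights. Such weights arise when rounding is used as a separation oracle.

**Our contribution.** We answer the question affirmatively with a deterministic algorithm. All inputs below are rational.

1. *Exact rounding* (Theorem 3.1). Suppose that the objective is a weighted sum of events, each determined by the sides on which at most $k$ of the vectors fall. Then a hyperplane through the origin with at least the expected value can be found in time $2^{O(k)}$ times a polynomial. With nonzero thresholds we lose $2^{-b}$, at a cost polynomial in $b$ (Theorem 3.2). Mahajan and Ramesh [16, section 9] asked for a general theorem covering constant $k$. Ours gives polynomial time up to $k=O(\log n)$, and its dependence on $k$ is optimal under the exponential time hypothesis (Theorem 9.1).

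2. *Exact sample spaces* (Theorem 8.2). From the vectors alone we compute at most $n(n-1)$ hyperplanes such that, for every choice of real edge weights, one of them is at least average. This number is optimal within a factor of two.

3. *Isometric embedding* (Theorem 8.3). It is classical that $n$ Euclidean points embed isometrically into $\ell_1$, in dimension $\binom n2$; see Ball [1]. Trevisan [22] asked whether such an embedding can be computed to accuracy $\epsilon$ in time polynomial in $n$ and $\log(1/\epsilon)$, even with randomness. We do this deterministically. With twice as many coordinates we obtain an exact isometry, in symbolic form.

Our scheme never fixes a Gaussian coordinate in one move. It repeatedly halves the standard deviation of a coordinate and moves its mean. Only $O(b)$ candidate means are needed to keep the loss in such a move below $2^{-b}$, however ill-conditioned the vectors are. We apply this procedure to a quadratic function of the objective. The resulting gain is proportional to the variance, and it outweighs all the losses.

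Several ingredients have earlier sources. The halving lemma is a case of the smoothing of discrete Gaussians, as used by Micciancio and Regev [18]. The quadratic function is the one behind the Bhatia–Davis inequality [3]. Our differential equations for orthant probabilities are a variant of those of Plackett [19] and of Koyama and Takemura [14]. The latter solve them numerically and report slow behavior on ill-conditioned inputs, whereas we need a worst-case bound in the bit model. Small sample spaces for prescribed constraints go back to Koller and Megiddo [13], and obtaining a distribution from a rounding oracle follows [8] and Carr and Vempala [4].

Section 2 sets up the model. Section 3 states the rounding theorems and reduces them to three steps, which are carried out in sections 4–7. Section 8 constructs the sample spaces and embeddings. Section 9 treats events on many vectors and rounding with many centers.

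## 2. The rounding model

We are given nonzero vectors $v_1,\dots,v_n\in\mathbb Z^d$ and thresholds $\theta_1,\dots,\theta_n\in\mathbb Z$. Rational data can be scaled to this form. Put $\ell_i(x)=v_i\cdot x-\theta_i$. A point $x$ is *generic* if no $\ell_i(x)$ is zero. The connected components of the set of generic points are the *cells*. The instance is *central* if every $\theta_i$ is zero. In that case $x$ is the normal of a hyperplane through the origin, and the sign of $\ell_i(x)$ tells on which side $v_i$ lies.

**Events and objectives.** An *event of arity* $k$ is a $\{0,1\}$-valued function of the signs of at most $k$ of the $\ell_i(x)$, specified by a Boolean circuit. An *objective of arity* $k$ is a sum

$$f=\sum_{e=1}^m w_e\chi_e,$$

where the $\chi_e$ are such events and the $w_e$ are rational. We write $W=\sum|w_e|$ and assume $W>0$. Randomized rounding evaluates $f$ at a standard Gaussian vector $g\in\mathbb R^d$.

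The Max-Cut algorithm of [7] gives central instances of arity 2, and its Max-2Sat and Max-Dicut algorithms give arity 3. The Gaussian rounding for Boolean Max $k$-CSP analyzed in [17] gives central instances of arity $k$.

**Notation.** The bit length of the input is $L$. All algorithms are deterministic, and time is measured in bit operations. The standard normal density and distribution function are $\varphi$ and $\Phi$. The density of the centered normal distribution with variance $t$ is $\varphi_t$.

## 3. The derandomization scheme

THEOREM 3.1. *Given a central instance and an objective $f$ of arity $k$, one can compute in time $2^{O(k)}\mathrm{poly}(L)$ a generic rational point $x$ with*

$$f(x)\ge \mathbf E f(g).$$

*The inequality is strict unless $f$ is constant on the generic points.*

We derive this from an approximate statement.

THEOREM 3.2. *Given any instance, an objective $f$ of arity $k$, and $b\ge1$, one can compute in time $2^{O(k)}\mathrm{poly}(L,b)$ both the number $\mathbf Ef(g)$ to within $2^{-b}$ and a generic rational point $x$ with $f(x)\ge\mathbf Ef(g)-2^{-b}$.*

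### 3.1. Gaining from the variance

COROLLARY 3.3. *Within the same time bound, one can compute a generic rational point $x$ with*

$$f(x)\ge \mathbf Ef(g)+\frac{\operatorname{Var}f(g)}{6W}-2^{-b}.$$

*Proof.* Let $V=\operatorname{Var}f(g)$ and $\eta=2^{-b}/5$. Compute a rational $c\in[-W,W]$ within $\eta$ of $\mathbf Ef(g)$, and put

$$u=f-c,\qquad \psi=u+\frac{u^2}{4W}.$$

Expanding the square shows that $\psi$ is an objective of arity $2k$ with $O(m^2)$ terms. Also $\mathbf E\psi(g)\ge V/(4W)-\eta$. So Theorem 3.2 gives a point $x$ with $\psi(x)\ge V/(4W)-2\eta$.

We have $|u|\le 2W$. If $u(x)\ge0$, then $u(x)\ge\frac23\psi(x)$. If $u(x)<0$, then $u(x)\ge2\psi(x)$. In both cases $u(x)\ge V/(6W)-4\eta$. Adding $c$ proves the claim. ∎

### 3.2. Removing the error

LEMMA 3.4. *For a central instance one can compute in polynomial time a rational $\rho\ge2^{-\mathrm{poly}(L)}$ such that each cell contains $g$ with probability at least $\rho$. If one coordinate of $g$ is multiplied by $\lambda\ge1$, each of these probabilities is at least $\rho/\lambda$.*

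*Proof.* Let $H$ be the largest absolute value of an entry of a $v_i$, and let $M=d!H^d$. Consider a cell with signs $\sigma_i$. The system $\sigma_iv_i\cdot p\ge1$ is feasible, so by Cramer's rule it has a solution with $|p|_\infty\le M$. The cube of side $1/(dH)$ centered at $p$ lies in the cell.

The cell is a cone. Dividing by $2M$, we find in it a cube of side $1/(2dHM)$ contained in $[-1,1]^d$. Since $\varphi>1/5$ on $[-1,1]$, we may take $\rho=(10dHM)^{-d}$. A coordinate multiplied by $\lambda$ has density at least $1/(5\lambda)$ on $[-1,1]$, which gives the second claim. ∎

*Proof of Theorem 3.1.* Scale the weights to integers. If $f$ is constant on the generic points, every generic point works. Otherwise two cells have values differing by at least 1. One of these values is at distance at least $1/2$ from the mean, so $\operatorname{Var}f(g)\ge\rho/4$. In either case it suffices to apply Corollary 3.3 with $2^{-b}<\rho/(24W)$. ∎

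### 3.3. Steps required to prove Theorem 3.2

*Step 1.* We show that the standard deviation of one coordinate can be halved with exponentially small loss (section 4).

*Step 2.* We repeat this until the Gaussian is concentrated near one point. A penalty keeps that point away from the boundaries of the cells (section 5).

*Step 3.* We compute the expectations needed in Step 2. For this we prove the following theorem, by deriving differential equations (Substep 3a, section 6) and solving them (Substep 3b, section 7).

THEOREM 3.5. *Let $X\in\mathbb R^k$ be Gaussian with rational mean $\mu$ and rational covariance matrix $C$, of total bit length $L$. Assume that every $C_{ii}$ is positive; $C$ may be singular. Then $\Pr(X_1>0,\dots,X_k>0)$ can be computed to within $2^{-b}$ in time $2^k\,\mathrm{poly}(L,b)$.*

Call $Y$ a *product Gaussian* if $Y_j=a_j+s_jg_j$, with rational $a_j$ and rational $s_j>0$. Up to a null set, an event of arity $k$ is a disjoint union of at most $2^k$ sign patterns. Each pattern is an orthant event for variables $\pm\ell_i(Y)$. Hence Theorem 3.5 computes $\mathbf Ef(Y)$ to $b$ bits in time $2^{O(k)}$ times a polynomial in $b$ and the length of the data. This proves the first assertion of Theorem 3.2.

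## 4. Step 1: Halving one coordinate

For an integer $q\ge1$, let $Z_q$ consist of the $4q^2+1$ multiples of $1/q$ in $[-2q,2q]$.

LEMMA 4.1. *Let $G$ be standard normal and let $u:\mathbb R\to[0,1]$ be measurable. Then*

$$\max_{z\in Z_q}\mathbf E\,u(z+G/2)\ge\mathbf E\,u(G)-2^{-q^2}.$$

*Proof.* For $z\in\frac1q\mathbb Z$, put $p_z=\varphi_{3/4}(z)/q$ and $U(z)=\mathbf Eu(z+G/2)$. Completing the square gives

$$\varphi_{3/4}(z)\varphi_{1/4}(y-z)=\varphi(y)\,\varphi_{3/16}(z-3y/4).$$

By Poisson summation, $\sum_zp_z\varphi_{1/4}(y-z)=\varphi(y)(1+\xi(y))$, where

$$|\xi(y)|\le2\sum_{j\ge1}e^{-3\pi^2q^2j^2/8}\le \eta:=3e^{-3q^2}.$$

Integrating against $1$ and against $u$, we obtain $\sum p_z\le1+\eta$ and $\sum p_zU(z)\ge\mathbf Eu(G)-\eta$. Since $\varphi_{3/4}$ decreases away from 0,

$$\sum_{|z|>2q}p_z\le\int_{|y|>2q}\varphi_{3/4}(y)\,dy\le2e^{-8q^2/3}.$$

Therefore $\max_{Z_q}U\ge\mathbf Eu(G)-6e^{-3q^2}-2e^{-8q^2/3}$. The two error terms total less than $2^{-q^2}$ for all $q\ge1$. ∎

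## 5. Step 2: Determining the point

We now prove the second assertion of Theorem 3.2. Replace $f$ by $(f+W)/(2W)$, so that $0\le f\le1$. Given $\delta\le1/2$, it suffices to find a generic point of value at least $\mathbf Ef(g)-\delta$ in time $2^{O(k)}\mathrm{poly}(L,\log(1/\delta))$.

**The penalty.** Let $\tau=\delta/(8n)$ and

$$\tilde f(x)=f(x)-2\sum_{i=1}^n\mathbf 1\{|\ell_i(x)|\le\tau\}.$$

Each new term is an event of arity 2 in the forms $\ell_i\pm\tau$. The values of $\tilde f$ lie in $[-2n,1]$. Since $|v_i|\ge1$, we have $\Pr(|\ell_i(g)|\le\tau)\le\tau$. Thus $\mathbf E\tilde f(g)\ge\mathbf Ef(g)-\delta/4$.

**The search.** Choose the least positive integers $T$ and $q$ with

$$4^{1-T}\tau^{-2}\sum_i|v_i|^2\le\frac\delta4,\qquad (2n+1)2^{-q^2}\le\frac{\delta}{8dT}.$$

We maintain a product Gaussian $Y$, initially $g$. A move at coordinate $j$ replaces $a_j+s_jg_j$ by $a_j+s_j(z+g_j/2)$ for some $z\in Z_q$.

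Apply Lemma 4.1 to the conditional expectation of $\tilde f(Y)$ given $g_j$, rescaled to $[0,1]$. It shows that some $z$ decreases $\mathbf E\tilde f(Y)$ by at most $\delta/(8dT)$. We evaluate all the candidates to within $\delta/(16dT)$ and take the best. The move then loses at most $\delta/(4dT)$.

We make $T$ moves at each coordinate. This produces $Y=a+2^{-T}g$ with

$$\mathbf E\tilde f(Y)\ge\mathbf Ef(g)-\delta/2.\tag{5.1}$$

The output is $a$. Throughout the search, the means have absolute value at most $4q$ and denominators dividing $q2^T$. The time bound therefore follows from Theorem 3.5.

**Correctness.** Let $\mathcal G$ be the event that $|\ell_i(Y)-\ell_i(a)|<\tau/2$ for all $i$. By Chebyshev's inequality and the choice of $T$, we have $\Pr(\mathcal G)\ge1-\delta/4$.

Suppose that $|\ell_i(a)|\le\tau/2$ for some $i$. Then $\tilde f(Y)\le-1$ on $\mathcal G$, so $\mathbf E\tilde f(Y)\le-1+\delta/2$. This contradicts (5.1). Hence $a$ is generic, and on $\mathcal G$ the point $Y$ lies in the cell of $a$. It follows that

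$$f(a)\ge\mathbf Ef(Y)-\delta/4\ge\mathbf E\tilde f(Y)-\delta/4\ge\mathbf Ef(g)-\delta.\qquad∎$$

## 6. Substep 3a: Deriving the differential equations

We turn to Theorem 3.5. Let $Z\in\mathbb R^k$ be a standard Gaussian independent of $X$. Then $\Pr(X+Z>0)=\mathbf E\prod_i\Phi(X_i)$. The events $X+Z>0$ and $X>0$ can differ only if $|X_i|\le|Z_i|$ for some $i$, which has probability at most $\sum_iC_{ii}^{-1/2}$.

Scaling $X$ does not change $\Pr(X>0)$. We multiply $X$ by an integer of $\mathrm{poly}(L,b)$ bits so that this sum is at most $2^{-b-1}$, and keep the names $X,\mu,C$. It remains to compute $\mathbf E\prod_i\Phi(X_i)$ to within $2^{-b-1}$.

For $S\subseteq\{1,\dots,k\}$ and $0\le s\le1$, define

$$h_S(y)=\prod_{i\in S}\varphi(y_i)\prod_{i\notin S}\Phi(y_i),\qquad F_S(s)=\mathbf E\,h_S(sX).$$

We want $F_\emptyset(1)$. We know that $0\le F_S\le1$ and $F_S(0)=(2\pi)^{-|S|/2}2^{|S|-k}$. Write $S+j$ for $S\cup\{j\}$.

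LEMMA 6.1. *There are rational functions $a_S$ and $c_{S,T}$ of $s$ such that*

$$F_S'+a_SF_S=\sum_Tc_{S,T}F_T,\tag{6.1}$$

*where $T$ ranges over the supersets of $S$ with one or two more elements. For each $S$, these functions and a common denominator $D_S$ can be computed in time $\mathrm{poly}(L,b)$. One can also compute a number $\Lambda\le2^{\mathrm{poly}(L,b)}$ such that, for all $S$ and everywhere on $[0,1]$,*

$$a_S\ge0,\qquad 1\le D_S\le\Lambda,\qquad a_S+\sum_T|c_{S,T}|\le\Lambda.$$

*Proof.* We have $\partial_ih_S=-y_ih_S$ for $i\in S$, and $\partial_jh_S=h_{S+j}$ for $j\notin S$. Let subscripts select coordinates, and put

$$M_S=\mathbf E[X_Sh_S(sX)],\qquad N_S=\mathbf E[X_SX_S^{\mathsf T}h_S(sX)].$$

Differentiating under the expectation gives

$$F_S'=-s\operatorname{tr}N_S+\sum_{j\notin S}(M_{S+j})_j.\tag{6.2}$$

Gaussian integration by parts states that $\mathbf E[Xu(X)]=\mu\,\mathbf Eu(X)+C\,\mathbf E\nabla u(X)$, also for singular $C$. Apply it to $u(x)=h_S(sx)$ and to $u(x)=x_lh_S(sx)$ for $l\in S$. Keeping the rows in $S$, we get

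$$(I+s^2C_{SS})M_S=\mu_SF_S+s\sum_{j\notin S}C_{Sj}F_{S+j},$$

$$(I+s^2C_{SS})N_S=\mu_SM_S^{\mathsf T}+C_{SS}F_S+s\sum_{j\notin S}C_{Sj}\big((M_{S+j})_S\big)^{\mathsf T}.$$

Multiply by $R_S=(I+s^2C_{SS})^{-1}$ and substitute into (6.2). This yields (6.1), with

$$a_S=s\left(|R_S\mu_S|^2+\operatorname{tr}(R_SC_{SS})\right)\ge0.$$

Let $\Delta_S=\det(I+s^2C_{SS})$, which is at least 1 for real $s$. Then $D_S=\Delta_S^2\prod_{j\notin S}\Delta_{S+j}$ is a common denominator. Determinants and adjugates of these univariate polynomial matrices are computable in polynomial time. The upper bounds follow from $\|R_S\|\le1$ and $\Delta_S\le(1+\operatorname{tr}C)^k$. ∎

## 7. Substep 3b: Solving the differential equations

The coefficients in (6.1) can be exponentially large, so we do not integrate in small steps. We look for a piecewise polynomial with a small residual, and then use $a_S\ge0$ to bound its error. All norms in this section are taken on $[0,1]$.

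Divide $[0,1]$ into $[0,2^{-J}]$ and the intervals $[2^{-j},2^{1-j}]$ for $1\le j\le J$. Let $\mathcal V$ be the space of continuous functions that are polynomials of degree at most $K$ on each piece.

LEMMA 7.1. *Given $0<\eta<1$, one can choose $J,K=O(k+\log(\Lambda/\eta))$ with the following property. For every $S$ there is a function $y^*\in\mathcal V$, with any prescribed value at 0, such that $\|(y^*-F_S)'\|_2\le\eta$.*

*Proof.* Let $s$ be complex with $|\arg s|\le\pi/6$, and let $z=sx$ with $x$ real. Then $\operatorname{Re}z^2\ge|z|^2/2$. Hence $|\varphi(z)|\le1$, and integration along the ray to $z$ gives

$$|\Phi(z)|\le\frac12+\frac1{\sqrt{2\pi}}\int_0^\infty e^{-t^2/4}\,dt<2.$$

So $F_S$ extends analytically to the interior of this sector, where $|F_S|\le2^k$.

Let $c$ be the midpoint of $[2^{-j},2^{1-j}]$. The sector contains the disc of radius $c/2$ about $c$, and the interval has half-length $c/3$. By Cauchy's estimate, the Taylor polynomial of $F_S'$ at $c$ of degree $K-1$ has error at most

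$$2^{k+J+1}\sum_{i>K}i(2/3)^{i-1}$$

on the interval. Take $(y^*)'$ to be this polynomial there.

On $[0,2^{-J}]$ take $(y^*)'=0$. By (6.1) we have $|F_S'|\le\Lambda$, so this piece contributes at most $\Lambda2^{-J/2}$ to the norm. Choose $J$, and then $K$, to make each of the two errors at most $\eta/2$. ∎

**Algorithm for solving the equations.** Set $\eta=2^{-b-1}(7\Lambda^2)^{-k-1}$. We compute approximations $y_S$ to $F_S$ in order of decreasing $|S|$.

At the set $S$, let $B=\sum_Tc_{S,T}F_T$ and $\tilde B=\sum_Tc_{S,T}y_T$. Fix a rational number within $\eta$ of $F_S(0)$. Among the functions $y\in\mathcal V$ with this value at 0, find the one that minimizes

$$\int_0^1D_S^2\,(y'+a_Sy-\tilde B)^2\,ds.$$

The integrand is piecewise polynomial with rational coefficients. So this is a rational least squares problem in $O(JK)$ unknowns, and we solve it exactly by linear algebra. Finally, round the coefficients of $y$ to $O(\log(K/\eta))$ binary places, changing $y$ by at most $\eta$. The result is $y_S$. It need not be continuous, since it is used only inside later integrals.

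LEMMA 7.2. *Suppose that $\epsilon\ge\eta$ and that $\|y_T-F_T\|_\infty\le\epsilon$ for all $T\supsetneq S$. Then $\|y_S-F_S\|_\infty\le7\Lambda^2\epsilon$.*

*Proof.* We have $\|\tilde B-B\|_\infty\le\Lambda\epsilon$. Take $y^*$ from Lemma 7.1 with the chosen value at 0. Then $\|y^*-F_S\|_\infty\le2\eta$, and so

$$\|(y^*)'+a_Sy^*-\tilde B\|_2\le\eta+2\Lambda\eta+\Lambda\epsilon\le4\Lambda\epsilon.$$

Since $1\le D_S\le\Lambda$, the minimizer satisfies $\|y'+a_Sy-\tilde B\|_2\le4\Lambda^2\epsilon$. Thus $E=y-F_S$ satisfies $E'+a_SE=\zeta$ for a function $\zeta$ with $\|\zeta\|_1\le5\Lambda^2\epsilon$. Variation of constants gives

$$E(s)=e^{-\int_0^sa_S}E(0)+\int_0^se^{-\int_t^sa_S}\zeta(t)\,dt.$$

Both exponentials are at most 1, so $|E|\le\eta+5\Lambda^2\epsilon$. Rounding adds at most $\eta$. ∎

*Proof of Theorem 3.5.* By induction, every $y_S$ is within $(7\Lambda^2)^{k+1}\eta=2^{-b-1}$ of $F_S$. So $y_\emptyset(1)$ has the required accuracy.

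In particular, each piece of $y_S$ is bounded by 2 on an interval of length at least $2^{-J}$. By interpolation, its coefficients have absolute value at most $2^{\mathrm{poly}(J,K)}$. After rounding, therefore, their bit lengths obey one polynomial bound for all $S$. Each of the $2^k$ least squares problems takes time $\mathrm{poly}(L,b)$. ∎

This completes the proofs of Theorems 3.1 and 3.2.

## 8. Exact sample spaces and isometric embeddings

Fix a central instance and events $\chi=(\chi_1,\dots,\chi_m)$ of arity $k$. Let $P\subseteq\{0,1\}^m$ be the set of values of $\chi$ at generic points, and let $\mu=\mathbf E\chi(g)$. Let $\rho>0$ be a known lower bound, of polynomial bit length, on the probability of each cell. Put

$$\gamma=\frac1{(m+1)!},\qquad\kappa=\frac{\rho\gamma^2}{100}.$$

We use three classical results.

- *The ellipsoid method* [8, Theorem 6.4.1]. Suppose that a polyhedron is defined by rational inequalities with a known bound on their bit length. Given a strong separation oracle, its emptiness can be decided in oracle-polynomial time.
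- *Simultaneous approximation* [15, Proposition 1.39]. Given $z\in\mathbb Q^D$ and rational $0<\epsilon<1$, one can find in polynomial time $u\in\mathbb Z^D$ and an integer $1\le Q\le2^{D(D+1)/4}\epsilon^{-D}$ with $|Qz-u|_\infty\le\epsilon$.
- *Steinitz's theorem* [21]. A point interior to the convex hull of a set in $\mathbb R^D$ is interior to the convex hull of at most $2D$ of its points.

LEMMA 8.1. *Let $z$ be a real point in the affine hull of $P$ with $|z-\mu|_\infty\le\kappa$. Given polynomially many bits of $z$, one can compute in time $2^{O(k)}\mathrm{poly}(L)$ generic rational points $x_1,\dots,x_N$, with $N\le2m$, and rational affine functions $\beta_1,\dots,\beta_N$ such that*

$$\beta_j(z)\ge2^{-\mathrm{poly}(L)},\qquad\sum_j\beta_j(z)=1,\qquad\sum_j\beta_j(z)\chi(x_j)=z.$$

*Proof.* Every element of $P$ found below comes with a generic point at which it is attained.

*Finding the affine hull.* Start with one element of $P$. Take a rational basis of the vectors $w$ normal to the affine hull of the elements found so far. For each basis vector, apply Theorem 3.1 to $w\cdot\chi$ and to $-w\cdot\chi$. If $w\cdot\chi$ is not constant, the two outputs give it different values, so one of them enlarges the hull. After at most $m$ enlargements we have the affine hull of $P$.

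Let $D$ be its dimension. The case $D=0$ is trivial. Otherwise keep $D$ coordinates that determine the others on the hull, and discard the rest. Now $P$ is full-dimensional in $\mathbb R^D$.

*An oracle with a margin.* Choose affinely independent $p_0,\dots,p_D\in P$. The matrix with rows $p_i-p_0$ has entries $0,\pm1$, so the entries of its inverse have absolute value at most $(D-1)!$. If $|w|_1=1$, it follows that $|w\cdot(p_i-p_0)|\ge\gamma$ for some $i$. Hence $\operatorname{Var}(w\cdot\chi(g))\ge\rho\gamma^2/4$. For any rational $w\ne0$, Corollary 3.3 therefore finds $p\in P$ with

$$w\cdot(p-\mu)\ge3\kappa|w|_1.\tag{8.1}$$

*Surrounding a rational point.* Apply simultaneous approximation, with $\epsilon=\kappa/2$, to a sufficiently accurate rational approximation of $z$. We obtain $u$ and $Q$ of polynomial bit length with $|Qz-u|_\infty\le\kappa$. Put $y=u/Q$, so that $|y-\mu|_\infty\le2\kappa$.

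For each facet of $[-1,1]^D$, consider the polyhedron of all $w$ in that facet satisfying $w\cdot(p-y)\le0$ for every $p\in P$. By (8.1) it is empty, and (8.1) provides a separation oracle. Run the ellipsoid method on these $2D$ polyhedra, and let $P'$ be the set of all elements returned by the oracle.

The runs remain valid if $P$ is replaced by $P'$. So no $w\ne0$ has $w\cdot(p-y)\le0$ for all $p\in P'$. This means that $y$ is interior to $\operatorname{conv}P'$. Using linear programming, delete elements of $P'$ for as long as this remains true. By Steinitz's theorem, at most $2D$ elements are left.

*Passing from $y$ to $z$.* Each facet of $\operatorname{conv}P'$ has an inequality $a\cdot p\le a_0$ with integer coefficients and $|a|_1\le D!$. Its slack at $y$ is a positive multiple of $1/Q$. Also

$$|a\cdot(z-y)|\le D!\,\kappa/Q\le1/(2Q).$$

So every facet inequality has slack at least $1/(2Q)$ at $z$.

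*The weights.* Let $t=1/(4Q\,D!)$, let $c$ be the average of the elements of $P'$, and let $\tilde z$ be rational with $|\tilde z-z|_\infty\le t$. The slack bound shows that $\tilde z$ and $z'=\tilde z+t(\tilde z-c)$ lie in $\operatorname{conv}P'$. Write $z'$ as a convex combination by linear programming. Then $\tilde z=(z'+tc)/(1+t)$ is a rational convex combination of $P'$ with every weight at least $t/(4D)$.

Since $P'$ is full-dimensional, we can compute from $P'$ alone a rational matrix $A$ such that $\sum_p(A\xi)_p=0$ and $\sum_p(A\xi)_p\,p=\xi$ for all $\xi\in\mathbb R^D$. Add $A(z-\tilde z)$ to the weights. The new weights are rational affine functions of $z$, sum to 1, and represent $z$. With polynomially many bits of accuracy in $\tilde z$, each is at least $t/(8D)$. ∎

Taking $z=\mu$, whose bits are supplied by Theorem 3.2, gives the following.

THEOREM 8.2. *For $m$ events of arity $k$ on a central instance, one can compute in time $2^{O(k)}\mathrm{poly}(L)$ a distribution on at most $2m$ generic rational points under which every event has exactly its Gaussian probability. The point masses are output as rational affine combinations of these $m$ probabilities.*

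For the $\binom n2$ events that a pair is separated, this gives at most $n(n-1)$ hyperplanes. For any real edge weights, one of them cuts weight at least $\sum w_{ij}\alpha_{ij}/\pi$.

Some rational configurations need $\binom n2+1$ hyperplanes. Indeed, a list works for all weights only if $(\alpha_{ij}/\pi)$ lies in the convex hull of its cut vectors. The hulls of at most $\binom n2$ cut vectors lie in finitely many hyperplanes of $\mathbb R^{\binom n2}$. But the vectors $(\alpha_{ij}/\pi)$ of configurations in $\mathbb R^n$ fill a neighborhood of $(\frac12,\dots,\frac12)$. By continuity, some rational configuration avoids all these hyperplanes.

THEOREM 8.3. *Given $p_1,\dots,p_n\in\mathbb Q^d$ with $n\ge2$, one can compute in polynomial time sets $A_1,\dots,A_N\subseteq\{1,\dots,n\}$, with $N\le n(n-1)$, and positive numbers $\omega_1,\dots,\omega_N$ such that*

$$|p_i-p_j|_2=\sum_{l=1}^N\omega_l\,|\mathbf 1_{A_l}(i)-\mathbf 1_{A_l}(j)|\quad\text{for all }i,j.$$

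*Each $\omega_l$ is output as a rational affine combination of the distances. Thus $p_i\mapsto(\omega_l\mathbf 1_{A_l}(i))_l$ is an isometry into $\ell_1^N$. Moreover, an embedding into $\ell_1^{\binom n2}$ with rational coordinates and distortion at most $1+\epsilon$ can be computed in time $\mathrm{poly}(L,\log(1/\epsilon))$.*

*Proof.* Scale the points to integers, and let the integer $R\ge1$ bound their norms. For a positive integer $\lambda$, consider the central instance $v_i=(p_i,\lambda)$ with the $m=\binom n2$ events that a pair is separated. Let $\mu(\lambda)$ be the vector of their probabilities.

Changing $\lambda$ only rescales the last coordinate of $x$, so $P$ does not depend on $\lambda$. By Lemma 3.4, every cell has probability at least $\rho_1/\lambda$, where $\rho_1$ is the bound for $\lambda=1$. The point $x=(0,\dots,0,1)$ shows that $0\in P$, so the affine hull of $P$ is a linear space.

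Put $\delta=R/\lambda$. The map $u\mapsto(u,1)/\sqrt{1+|u|^2}$ takes segments to shortest arcs on the sphere. For $|u|\le\delta$, the singular values of its derivative lie in $[1/(1+\delta^2),1]$. Hence the angle between $v_i$ and $v_j$ is within $2\delta^3$ of $|p_i-p_j|_2/\lambda$. In particular, the vector of distances is the limit of $\pi\lambda\mu(\lambda)$, so it lies in the affine hull of $P$.

Now fix $\lambda$ of polynomial bit length with $\lambda^2\ge100R^3/(\rho_1\gamma^2)$. Take a rational $c>0$ with $|c-1/\pi|\le\delta^2/8$, and put $z_{ij}=c|p_i-p_j|_2/\lambda$. Then

$$|z-\mu(\lambda)|_\infty\le\Big(\frac2\pi+\frac14\Big)\delta^3\le\frac{\rho_1\gamma^2}{100\lambda}.$$

So Lemma 8.1 applies with $\rho=\rho_1/\lambda$. Take $A_l=\{i:v_i\cdot x_l>0\}$ and $\omega_l=\lambda\beta_l(z)/c$.

For the last claim, replace each $\omega_l$ by a rational number in $[\omega_l/(1+\epsilon),\omega_l]$. This takes polynomially many bits because $\omega_l\ge2^{-\mathrm{poly}(L)}$. The resulting metric is a nonnegative rational combination of the $N$ cuts. A basic feasible solution of these $\binom n2$ equations uses at most $\binom n2$ cuts. ∎

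## 9. Comments on large arity and on rounding with centers

**Large arity.** The exponential dependence on $k$ is needed even for a single event that only counts the vectors on one side.

THEOREM 9.1. *Under the exponential time hypothesis, no deterministic algorithm achieves the conclusion of Theorem 3.1 in time $2^{o(k)}\mathrm{poly}(L)$. This holds even if $f$ is one event of the form "at least $t$ of the $k$ numbers $v_i\cdot x$ are positive."*

*Proof.* Under the hypothesis, Vertex Cover on a graph $(V,E)$ has no algorithm with running time $2^{o(|V|+|E|)}$ [9]. Karp's reduction [12] produces a digraph with $k=|V|+2|E|$ arcs and asks whether some $t$ of its arcs form an acyclic set.

Associate the vector $e_j-e_i$ with the arc $(i,j)$. The arcs that are positive at a generic $x$ form an acyclic set, and every acyclic set is contained in one of this kind. So if the answer is no, then $f=0$ at all generic points. If it is yes, then $\mathbf Ef(g)>0$, and the algorithm must return a point with $f(x)=1$. ∎

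**Centers.** The Max $k$-Cut algorithm of [6] and the coloring algorithm treated in [16] draw $r$ independent Gaussian *centers* $t_1,\dots,t_r$. Vertex $i$ receives the color $l$ that maximizes $t_l\cdot v_i$. This is a central instance in $\mathbb R^{rd}$, with forms $(t_l-t_{l'})\cdot v_i$. Its arity grows with $r$, but it too can be derandomized exactly.

THEOREM 9.2. *Fix $h$. For events that each depend on the colors of at most $h$ vertices, the conclusions of Theorems 3.1 and 8.2 hold with running time $\mathrm{poly}(L,r)$.*

*Proof.* Sections 3, 5, and 8 use the arity only to compute probabilities under product Gaussians. The probabilities needed are those of the penalty events, which have arity 2, and those of the given events and their pairwise intersections. Each of the latter is a sum over at most $r^{2h}$ colorings of at most $2h$ vertices. The Appendix computes the probability of each coloring to $b$ bits in polynomial time. ∎

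## 10. Conclusions

For hyperplanes through the origin and events of logarithmic arity, derandomization need not lose anything. We have not tried to optimize the polynomials in the running times.

Two cases remain open. With nonzero thresholds, a cell can have doubly exponentially small probability, so our argument gives Theorem 3.2 but not exactness. Also, Theorem 9.1 uses a counting event. We do not know whether the average can be reached in polynomial time when every event is a clause of unbounded length.

## Appendix. Probabilities of colorings

Fix $h$ vertices, numbered $1,\dots,h$, and colors $c_1,\dots,c_h$, where $h$ is constant. Under a product Gaussian, the vectors $U_l=(t_l\cdot v_1,\dots,t_l\cdot v_h)$ are independent Gaussians with rational parameters and positive variances. We compute, to within $2^{-b}$, the probability that $U_{c_i}[i]>U_l[i]$ for all $i$ and all $l\ne c_i$. Here "polynomial" refers to $r$, $b$, and the length of the data.

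**Replacing the densities.** Write $U_l=m_l+A_lG_l$, where $A_l$ is the square root of the covariance matrix and $G_l$ is a standard Gaussian in $\mathbb R^h$. Replace $A_l$ by an invertible rational matrix within $\eta$ of it.

A comparison changes only if the original difference is at most $\sqrt\eta$ in absolute value, or its perturbation is at least $\sqrt\eta$ in absolute value. The difference has variance at least $2^{-\mathrm{poly}}$, and the perturbation is centered with variance $O(\eta^2)$. So a suitable $\eta=2^{-\mathrm{poly}}$ changes the answer by at most $2^{-b-1}$.

Next, truncate the density of $G_l$ to a cube of polynomial side. On that cube replace it by a Taylor polynomial with rounded rational coefficients. Polynomial degree suffices for an $L_1$ error of $2^{-b-2}/r$. The joint density then changes by at most $2^{-b-1}$ in $L_1$. Each $U_l$ now has a rational polynomial density, possibly signed, on a rational parallelotope $\Pi_l$. We integrate these densities exactly.

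**The unused centers.** For $l\notin\{c_1,\dots,c_h\}$ and $y\in\mathbb R^h$, let $\Psi_l(y)$ be the integral of the density over $\Pi_l\cap\{u:u\le y\}$. This polytope is defined by $3h$ inequalities with fixed normals. Any $h$ of them with independent normals determine a candidate vertex. That vertex and its slack in each inequality are affine functions of $y$.

The slacks that are not constant define a bounded number of hyperplanes in $y$-space. On each open cell of this arrangement, the feasible candidates and their tight inequalities do not change. So the face lattice does not change either. The simplices of the barycentric subdivision have vertices affine in $y$ and Jacobians of constant sign. Integrating over them shows that $\Psi_l$ is a polynomial on the cell, and computes this polynomial in polynomial time.

**The remaining centers.** It remains to integrate over the vectors $U_l$ with $l\in\{c_1,\dots,c_h\}$, which have at most $h^2$ coordinates in all. The integrand is the product of their densities, the indicators of the comparisons among them, and the functions $\Psi_l(y)$ with $y_i=U_{c_i}[i]$.

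This integrand has bounded support. It is a polynomial, of polynomially bounded degree, on each cell of an arrangement of $O(r)$ hyperplanes. Since the dimension is constant, we can list the cells, triangulate them, and integrate exactly in polynomial time. ∎

## REFERENCES

[1] K. Ball, *Isometric embedding in $l_p$-spaces*, European J. Combin., 11 (1990), pp. 305–311.

[2] A. Bhargava and S. R. Kosaraju, *Derandomization of dimensionality reduction and SDP based algorithms*, in Proc. WADS, 2005, pp. 396–408.

[3] R. Bhatia and C. Davis, *A better bound on the variance*, Amer. Math. Monthly, 107 (2000), pp. 353–357.

[4] R. Carr and S. Vempala, *Randomized metarounding*, Random Structures Algorithms, 20 (2002), pp. 343–352.

[5] L. Engebretsen, P. Indyk, and R. O'Donnell, *Derandomized dimensionality reduction with applications*, in Proc. SODA, 2002, pp. 705–712.

[6] A. Frieze and M. Jerrum, *Improved approximation algorithms for MAX k-CUT and MAX BISECTION*, Algorithmica, 18 (1997), pp. 67–81.

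[7] M. X. Goemans and D. P. Williamson, *Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming*, J. ACM, 42 (1995), pp. 1115–1145.

[8] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer-Verlag, Berlin, 1988.

[9] R. Impagliazzo, R. Paturi, and F. Zane, *Which problems have strongly exponential complexity?*, J. Comput. System Sci., 63 (2001), pp. 512–530.

[10] D. Karger, R. Motwani, and M. Sudan, *Approximate graph coloring by semidefinite programming*, J. ACM, 45 (1998), pp. 246–265.

[11] Z. S. Karnin, Y. Rabani, and A. Shpilka, *Explicit dimension reduction and its applications*, SIAM J. Comput., 41 (2012), pp. 219–249.

[12] R. M. Karp, *Reducibility among combinatorial problems*, in Complexity of Computer Computations, Plenum, New York, 1972, pp. 85–103.

[13] D. Koller and N. Megiddo, *Constructing small sample spaces satisfying given constraints*, SIAM J. Discrete Math., 7 (1994), pp. 260–274.

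[14] T. Koyama and A. Takemura, *Calculation of orthant probabilities by the holonomic gradient method*, arXiv:1211.6822, 2012.

[15] A. K. Lenstra, H. W. Lenstra, Jr., and L. Lovász, *Factoring polynomials with rational coefficients*, Math. Ann., 261 (1982), pp. 515–534.

[16] S. Mahajan and H. Ramesh, *Derandomizing approximation algorithms based on semidefinite programming*, SIAM J. Comput., 28 (1999), pp. 1641–1663.

[17] Y. Makarychev, *Sharp analysis of Gaussian rounding for Boolean Max k-CSP*, arXiv:2608.07800, 2026.

[18] D. Micciancio and O. Regev, *Worst-case to average-case reductions based on Gaussian measures*, SIAM J. Comput., 37 (2007), pp. 267–302.

[19] R. L. Plackett, *A reduction formula for normal multivariate integrals*, Biometrika, 41 (1954), pp. 351–360.

[20] D. Sivakumar, *Algorithmic derandomization via complexity theory*, in Proc. STOC, 2002, pp. 619–626.

[21] E. Steinitz, *Bedingt konvergente Reihen und konvexe Systeme*, J. Reine Angew. Math., 146 (1916), pp. 1–52.

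[22] L. Trevisan, *Isometric embedding of L2 into L1*, question on Theoretical Computer Science Stack Exchange.
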